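# Common Solutions of Fixed Point, Equilibrium and Variational Inequality Problems with a Nearly Optimal Deterministic Number of Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a countable family of nonexpansive mappings, a monotone equilibrium problem and a monotone Lipschitzian variational inequality which have a common solution in a Hilbert space. We construct a deterministic scheme that converges strongly to the common solution nearest to a given point $u$. Let $D$ be the distance from $u$ to that solution and let $\rho=1+D/\varepsilon$. The scheme brings each of $m\ge2$ prescribed residuals down to $\varepsilon$ with $O(m\rho+\sqrt{m\log m}\,\rho^2)$ evaluations, the equilibrium resolvent counting as one evaluation. No error bound or knowledge of $D$ is needed. In $\ell^2$, this count is optimal among deterministic methods up to logarithmic factors. It is optimal up to a constant when $m$ is fixed, and also when $4\le\rho\le\sqrt{m/\log m}$.

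## 1. Introduction

Throughout, $K$ is a nonempty closed convex subset of a real Hilbert space $H$, and $P_K$ is the metric projection onto $K$. A mapping $B:K\to H$ is *monotone* if $\langle Bx-By,x-y\rangle\ge0$ for all $x,y\in K$. It is *relaxed $(\lambda,\gamma)$-cocoercive*, where $\lambda,\gamma>0$, if
$$\langle Bx-By,x-y\rangle\ge-\lambda\|Bx-By\|^2+\gamma\|x-y\|^2\quad\forall x,y\in K.\tag{1.1}$$
It is *$\mu$-Lipschitzian* if $\|Bx-By\|\le\mu\|x-y\|$, and *nonexpansive* if this holds with $\mu=1$.

For such a mapping and a bifunction $G:K\times K\to\mathbb R$, the solution sets of the variational inequality and of the equilibrium problem are
$$\mathrm{VI}(K,B)=\{x\in K:\langle Bx,y-x\rangle\ge0\ \ \forall y\in K\},\qquad \mathrm{EP}(G)=\{x\in K:G(x,y)\ge0\ \ \forall y\in K\}.$$
Given nonexpansive mappings $T_i:K\to H$ and $u\in H$, we wish to approximate $P_Fu$, where
$$F:=\bigcap_{i\ge1}\mathrm{Fix}(T_i)\cap\mathrm{EP}(G)\cap\mathrm{VI}(K,B)\ne\emptyset.\tag{1.2}$$

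Following Maingé [1] and S. Takahashi and W. Takahashi [2], Ali [3, Theorem 3.1] treated this problem by a Halpern-type scheme. There $B$ is $\mu$-Lipschitzian and relaxed $(\lambda,\gamma)$-cocoercive, and the step size condition requires $\gamma\ge\lambda\mu^2$, so that $B$ is monotone. When $\gamma>\lambda\mu^2$, the variational inequality alone determines the solution (see Saeidi [4]). Each step of the scheme evaluates all the $T_i$, and no rate is given.

Strong convergence is known for wider classes of monotone mappings (see, e.g., [5, 6]). Recently, Sulaver [7] obtained rates for a scheme that uses finitely many $T_i$ at each step, assuming a Hölder error bound.

Without an error bound, one asks how many evaluations are needed to obtain
$$\max_{1\le i\le m}\|x-T_ix\|\le\varepsilon\tag{1.3}$$
when a common fixed point lies within distance $\rho\varepsilon$ of $u$. For $m=1$ the answer is of order $\rho$ (Lieder [8], Park and Ryu [9]). For families, explicit rates appear, for example, in [10]. The best general deterministic bound we know of in the literature is the folklore bound $O(m\rho^2)$. To obtain it, scan the family for a residual larger than $\varepsilon$ and replace $x$ by $(x+T_ix)/2$. Each replacement lowers the squared distance to every solution by at least $\varepsilon^2/4$.

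For the related problem of minimizing the maximum of $m$ convex functions, randomized methods avoid the product $m\rho^2$ [11, 12]. Those methods use function values, which nonexpansive mappings do not provide. For sums of smooth convex functions, Woodworth and Srebro [13] showed that the factor $m$ in the leading term can be reduced to $\sqrt m$ only by randomization.

In this paper we solve problem (1.2) for every monotone Lipschitzian $B$, under the assumptions of [3] on $G$ and the $T_i$. Our scheme is deterministic, converges strongly to $P_Fu$, and replaces the bound $O(m\rho^2)$ by
$$O\big(m\rho+\sqrt{m\log m}\,\rho^2\big)\qquad(m\ge2,\ \rho\ge1).$$
We also prove a lower bound for all deterministic methods in $\ell^2$ that matches this up to logarithms. Only evaluations are counted. The scheme also performs $O(m)$ vector operations at each inner step.

Several ingredients are borrowed. The outer update is Haugazeau's [14], and working in small balls is suggested by [11]. The mapping $B$ is handled by Tseng's step [15], with a relative error in the manner of [16]. Doubling the weights of troublesome constraints goes back to Clarkson [17], the selection rule is an instance of the method of conditional expectations [18], and the final averaging is of the ergodic type in [19]. The lower bounds use a resisting oracle [20], and one of them adapts the argument of [13]. The main new ingredient is the inner procedure of Section 3, which evaluates different mappings at different points but keeps the averages of those points close together.

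## 2. Preliminaries

We write $\to$ for strong and $\rightharpoonup$ for weak convergence. The conditions on $G$ are the usual ones:

- (A1) $G(x,x)=0$ for $x\in K$;
- (A2) $G(x,y)+G(y,x)\le0$ for $x,y\in K$;
- (A3) $\limsup_{t\downarrow0}G(tz+(1-t)x,y)\le G(x,y)$ for $x,y,z\in K$;
- (A4) $G(x,\cdot)$ is convex and lower semicontinuous for $x\in K$.

**Lemma 2.1** (see [21, 22]). *Assume (A1)–(A4) and let $r>0$. For each $x\in H$ there is exactly one point $z=:J_Gx\in K$ such that $G(z,y)+r^{-1}\langle y-z,z-x\rangle\ge0$ for all $y\in K$. The mapping $J_G$ is nonexpansive and $\mathrm{Fix}(J_G)=\mathrm{EP}(G)$.*

**Lemma 2.2** (see [23]). *Let $T:K\to H$ be nonexpansive. Then $\mathrm{Fix}(T)$ is closed and convex. If $x_n\in K$, $x_n\rightharpoonup z$ and $x_n-Tx_n\to0$, then $z\in\mathrm{Fix}(T)$.*

**Lemma 2.3** (Kirszbraun [24]). *A nonexpansive mapping from a subset of $\mathbb R^n$ into $\mathbb R^n$ has a nonexpansive extension to $\mathbb R^n$.*

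If $S:H\to H$ is nonexpansive, then $A=(I-S)/8$ satisfies
$$\langle Ax-Ay,x-y\rangle\ge4\|Ax-Ay\|^2\quad\forall x,y\in H.\tag{2.1}$$
A *probe of $A$ at $y$* is a pair $(v,a)$ such that
$$a=Av,\qquad\|v-y\|\le\|a\|/2.\tag{2.2}$$
If $S$ can be evaluated, we use the probe $(y,Ay)$. For the resolvent of $B$ we use the following explicit one.

**Lemma 2.4.** *Let $B:K\to H$ be monotone and $\mu$-Lipschitzian, and let $s>0$ satisfy $s\mu\le1/17$. For $y\in H$, let $J_By$ be the fixed point of the contraction $q\mapsto P_K(y-sBq)$ of $K$. Then $J_B$ is nonexpansive, $\mathrm{Fix}(J_B)=\mathrm{VI}(K,B)$, and*
$$\|x-P_K(x-sBx)\|\le(1+s\mu)\|x-J_Bx\|\quad\forall x\in K.\tag{2.3}$$
*A probe of $(I-J_B)/8$ at $y$ is given by*
$$q_0=P_Ky,\quad q_1=P_K(y-sBq_0),\quad v=y+s(Bq_1-Bq_0),\quad a=(v-q_1)/8.$$

*Proof.* Let $q=J_By$ and $q'=J_By'$. Adding the two projection inequalities gives
$$\|q-q'\|^2+s\langle Bq-Bq',q-q'\rangle\le\langle y-y',q-q'\rangle,$$
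so $J_B$ is nonexpansive. Its fixed points are the solutions of $x=P_K(x-sBx)$, that is, the points of $\mathrm{VI}(K,B)$. Inequality (2.3) follows from $\|P_K(x-sBx)-J_Bx\|\le s\mu\|x-J_Bx\|$.

Since $q_1=P_K(v-sBq_1)$, we have $q_1=J_Bv$. Moreover,
$$17\|v-y\|\le\|q_1-q_0\|\le\|q_1-y\|\le8\|a\|+\|v-y\|,$$
which gives (2.2). ∎

## 3. Main Results

From now on, $A_j=(I-S_j)/8$, where
$$S_1=J_G,\qquad S_2=J_B,\qquad S_{i+2}=T_iP_K\quad(i\ge1).$$
Every $A_j$ vanishes on $F$. A probe costs at most four evaluations of the mappings $T_i$, $B$, $J_G$, $P_K$. For $m\ge2$ put
$$\ell=\log_2(12m),\qquad\zeta=\sqrt{\ell/m},$$
so that $\ell>4$ and $\zeta<1.6$.

**The procedure $\mathcal P_m(c,R,k)$.** The inputs are a center $c\in H$, a radius $R>0$ and a number $k\in[1,2/\zeta]$. We describe the case $c=0$, $R=1$. In general, apply this case to the mappings $x\mapsto R^{-1}A_j(c+Rx)$ and transform the output by $x\mapsto c+Rx$. Properties (2.1) and (2.2) are preserved by this change of variables.

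The procedure keeps points $x,y_1,\dots,y_m$, initially $0$, weights $w_1,\dots,w_m$, initially $1$, and an affine function $h$ on $H$, initially $0$. For each $j\le m$ it also keeps
$$v_j,a_j,z_j\in H,\qquad\sigma_j,e_j\in\mathbb R,\qquad M_j\in H\times H\times\mathbb R^2,\qquad\chi_j\in\{0,1\}.$$
To *clear* $j$ means to set $\chi_j=1$ and the other variables in this display to zero. All indices are cleared at the start. We write $\theta_j=\min\{1,\ell/w_j\}$. One *step* consists of the following operations.

**(S1)** For every $j$ put
$$f_j=\big(x-y_j,\ \sqrt m\,a_j,\ \sqrt m\,\langle a_j,v_j\rangle,\ \chi_j\big),\qquad M_j\leftarrow M_j-\frac{w_j}{6m}f_j.$$
If all the numbers $\langle M_j,f_j\rangle$ are nonnegative, go to (S3). Otherwise *select* the first index $i$ that minimizes $\langle M_i,f_i\rangle$, and set $M_i\leftarrow M_i+f_i$.

**(S2)** Put $d=x-y_i$ and set $y_i\leftarrow y_i+\frac m{m+1}d$. Replace $(v_i,a_i)$ by the probe of $A_i$ at $y_i-\theta_iz_i$. Then set $\chi_i\leftarrow0$ and
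$$x\leftarrow y_i-a_i,\quad z_i\leftarrow z_i+a_i,\quad\sigma_i\leftarrow\sigma_i+\langle a_i,v_i\rangle,\quad e_i\leftarrow e_i+\|a_i\|^2+\frac{\|d\|^2}{m+1}.$$

**(S3)** For every $j$ test the inequalities
$$\text{(a) }\ \theta_j\|z_j\|^2+e_j>\frac{w_j}m,\qquad\text{(b) }\ \sigma_j-\|z_j\|>\frac{w_j}m,\qquad\text{(c) }\ \|M_j\|>18\sqrt{w_j}.$$
If (a) holds, add the constant $w_j/m$ to $h$. If (b) holds and (a) does not, add $\sigma_j-\langle z_j,\cdot\rangle$ to $h$. Then, if any of the three holds, double $w_j$ and clear $j$.

**(S4)** Put
$$\Psi(p)=\|x-p\|^2+\frac1m\sum_{j=1}^m\|y_j-p\|^2,\qquad Q=\{p\in H:\Psi(p)+h(p)\le2\|p\|^2\}.$$
The quadratic terms cancel, so $Q$ is defined by one affine inequality. If $Q$ does not meet the closed unit ball, stop and return $Q$.

Let $\nu=\lceil222k\rceil$. If $6m\nu$ steps are completed without stopping, return the mean $\bar x$ of the values of $x$ at the beginnings of these steps.

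**Theorem 3.1.** *Let $G$ satisfy (A1)–(A4), let $T_i:K\to H$, $i\ge1$, be nonexpansive, and let $B:K\to H$ be monotone and $\mu$-Lipschitzian. Assume (1.2). Fix $u\in H$, $r>0$ and $s>0$ with $s\mu\le1/17$. Let the integers $m_n\ge2$ and the numbers $\varepsilon_n>0$ satisfy*

- (C1) $\lim_{n\to\infty}m_n=\infty$,
- (C2) $\lim_{n\to\infty}\varepsilon_n=0$.

*Start with $c=u$. At stage $n=1,2,\dots$, keep the current $c$, put $m=m_n+2$ and $k=1$, and run $\mathcal P_m(c,k\varepsilon_n/224,k)$. Whenever it returns a set $Q$, make the replacements*
$$c\leftarrow P_{Q\cap W(c)}u,\qquad k\leftarrow\min\{2k,2/\zeta\},\qquad\text{where }W(c)=\{p:\langle u-c,p-c\rangle\le0\},\tag{3.1}$$
*and run it again. When it returns a point $\bar x$, end the stage with $x_n=P_K\bar x$.*

*Then every stage ends, and the following hold.*

1. *Both $\{x_n\}$ and $\{J_Gx_n\}$ converge strongly to $P_Fu$.*
2. *The residuals $\|x_n-J_Gx_n\|$, $\|x_n-P_K(x_n-sBx_n)\|$ and $\|x_n-T_ix_n\|$, $1\le i\le m_n$, are all at most $\varepsilon_n$.*
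3. *There are numbers $\Delta_n\ge0$ with $\sum_n\Delta_n^2\le D^2$, where $D=\|u-P_Fu\|$, such that stage $n$ uses at most*
$$C\Big(m_n+m_n\frac{\Delta_n}{\varepsilon_n}+\sqrt{m_n\log m_n}\,\frac{\Delta_n^2}{\varepsilon_n^2}\Big)\tag{3.2}$$
*evaluations of the mappings $T_i,B,J_G,P_K$. Here $C$ is an absolute constant.*

*Proof.* In Steps 1–4 we study one run of the procedure, normalized so that $c=0$ and $R=1$.

The clearings of an index $j$ divide the steps into consecutive *epochs of $j$*. An epoch is *closed* once the clearing that ends it has taken place. The weight is constant during an epoch, and the successive epochs of $j$ have weights $1,2,4,\dots$. In sums over epochs we omit the index $j$. The symbols $z,\sigma,e,M$ then denote the values just before clearing, or the current values if the epoch is not closed.

*Step 1. The set $Q$ always contains $F$.*

Let $p\in F$ and consider (S2). Write $y$ for the new value of $y_i$, $(v,a)$ for the new probe and $z$ for the old value of $z_i$. The old values of $x$ and $y_i$ satisfy
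$$\|x-p\|^2+\frac1m\|y_i-p\|^2=\Big(1+\frac1m\Big)\|y-p\|^2+\frac{\|d\|^2}{m+1}.$$
By (2.1), $\langle a,v-p\rangle\ge4\|a\|^2$. Using (2.2) and $\theta_i\le1$, we get
$$\begin{aligned}
\|y-a-p\|^2-\|y-p\|^2+\theta_i\big(\|z+a\|^2-\|z\|^2\big)
&=-2\langle a,y-\theta_iz-p\rangle+(1+\theta_i)\|a\|^2\\
&\le-2\langle a,v-p\rangle+3\|a\|^2\\
&\le-\langle a,v-p\rangle-\|a\|^2.
\end{aligned}$$
Initially $\Psi(p)=2\|p\|^2$. Summing over the steps performed so far gives
$$\Psi(p)+\sum_{\text{all epochs}}\Big[\big(\theta\|z\|^2+e\big)+\big(\sigma-\langle z,p\rangle\big)\Big]\le2\|p\|^2.\tag{3.3}$$
Both parentheses are nonnegative, the second because it is a sum of terms $\langle a,v-p\rangle$. The contribution of an epoch to $h(p)$ is at most one of them. Hence $p\in Q$. In particular, a returned set $Q$ is a closed half-space containing $F$.

*Step 2. At the beginning of every step,*
$$\|x\|\le3,\qquad\max_j\|y_j\|\le3,\qquad\sum_jw_j\le6m.\tag{3.4}$$

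This holds initially. Suppose it holds up to the beginning of a given step. At the beginning of any step, (a), (b) and (c) are false for every $j$. Therefore $\|a_j\|^2\le e_j\le w_j/m\le6$ and $\theta_j\|z_j\|\le\sqrt{\theta_jw_j/m}\le\zeta$. If $\chi_j=0$, then $y_j$ has not changed since $(v_j,a_j)$ was computed, so
$$\|v_j-y_j\|\le\zeta+\|a_j\|/2,\qquad\|v_j\|\le6.\tag{3.5}$$
In all cases it follows that
$$\|f_j\|^2\le36+w_j+36w_j+1\le81w_j.\tag{3.6}$$

Consider the steps at which $j$ is selected during one of its epochs, of weight $w$. At the first of them, $a_j=0$ and $\chi_j=1$. At each later one, $f_j$ is formed from the probe made at the preceding selection. Just before the last selection so far, $e_j\le w/m$. Hence the squared norms of the four components of $f_j$, summed over these selections, are at most $\frac{m+1}mw+36$, $w$, $36w$ and $1$. Thus
$$\sum_{\text{selections in the epoch}}\|f_j\|^2\le81w.\tag{3.7}$$

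Next we examine (S1). Put $\pi_j=w_j/(6m)$, $M_j'=M_j-\pi_jf_j$, $g_j=\langle M_j',f_j\rangle$ and $g_*=\min\{0,g_1,\dots,g_m\}$. Since $\sum_j\pi_j\le1$,
$$\sum_j\|M_j'\|^2+2g_*\le\sum_j\big(\|M_j'\|^2+2\pi_jg_j\big)\le\sum_j\|M_j\|^2.$$
So (S1) increases $\sum_j\|M_j\|^2$ by at most $\|f_i\|^2$ if $i$ is selected, and does not increase it if no index is selected. By (3.7), at the end of the given step,
$$\sum_{\text{all epochs}}\|M\|^2\le81\sum_{\text{all epochs}}w.\tag{3.8}$$

Let $X$ be the total weight of the closed epochs at that moment. The current weights sum to $m+X$, so the right side of (3.8) equals $81(m+2X)$. Consequently the epochs at whose closing (c) held have total weight at most $(m+2X)/4$.

Let $X'$ be the total weight of the epochs at whose closing (a) or (b) held. If the procedure does not stop, there is $p\in Q$ with $\|p\|\le1$. For this point $h(p)\ge X'/m$, and so
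$$\|x-p\|^2+X'/m\le2.$$
This gives $\|x\|\le3$ and $X\le2m+(m+2X)/4$, whence $m+X\le6m$. Finally, each $y_j$ is a convex combination of earlier values of $x$. This proves (3.4).

*Step 3. Estimates for the averages.*

Suppose that the procedure returns a point, and fix $j$. Let $\bar f,\bar y,\bar a,\bar\sigma,\bar\chi$ be the means of $f_j$, $y_j$, $a_j$, $\langle a_j,v_j\rangle$, $\chi_j$ over the beginnings of the $6m\nu$ steps. For each epoch of $j$,
$$M=\sum_{\text{selections}}f_j-\frac w{6m}\sum_{\text{steps}}f_j.$$
One step changes $M_j$ by at most $\|f_j\|$, so (3.6) and test (c) give $\|M\|\le27\sqrt w$. The epochs of $j$ that contain steps have distinct weights, which are powers of two not exceeding $6m$. There are therefore at most $\ell$ of them, and $\sum w^{-1}\le2$, $\sum w^{-1/2}\le2+\sqrt2$. Dividing by $w$ and summing, we obtain
$$\Big\|\nu\bar f-\sum_{\text{epochs of }j}\frac1w\sum_{\text{selections}}f_j\Big\|\le93.\tag{3.9}$$

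In an epoch with at least one selection,
$$\sum_{\text{selections}}f_j=\Big(\tfrac{m+1}m\big(y_j^{\rm end}-y_j^{\rm start}\big),\ \sqrt m\,z',\ \sqrt m\,\sigma',\ 1\Big),$$
where $z'$ and $\sigma'$ are the values of $z_j$ and $\sigma_j$ just before the last selection. The first component has norm at most $9$. Since (a) and (b) were false at that time,
$$\frac{\|z'\|}w\le\frac1{\sqrt{m\min\{w,\ell\}}}\le\frac{w^{-1/2}+\ell^{-1/2}}{\sqrt m},\qquad\frac{\sigma'}w\le\frac{\|z'\|}w+\frac1m.$$
Now read (3.9) componentwise, using $m^{-1/2}\le\zeta/2$ and $\ell/m=\zeta^2\le2\zeta$. This gives
$$\nu\|\bar x-\bar y\|\le111,\qquad\nu\|\bar a\|\le50\zeta,\qquad\nu\bar\sigma\le52\zeta,\qquad\nu\bar\chi\le95.$$
As $\nu\ge222k$ and $\zeta\le2/k$, we conclude that
$$\max\{\|\bar x-\bar y\|,\ \bar\chi\}\le\frac1{2k},\qquad\max\{\|\bar a\|,\ \bar\sigma\}\le\frac1{2k^2}.\tag{3.10}$$

*Step 4. The residuals at $\bar x$.*

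Put $g=A_j\bar x$. At the beginning of a step with $\chi_j=0$, (2.1) and (3.5) give
$$4\|a_j-g\|^2\le\langle a_j,v_j-\bar x\rangle-\langle g,y_j-\bar x\rangle+\|g\|\big(\zeta+\|a_j\|/2\big).$$
Expanding the square and using $\|g\|\|a_j\|/2\le\|g\|^2+\|a_j\|^2$, we get
$$3(1-\chi_j)\|g\|^2\le\langle a_j,v_j\rangle+\langle a_j,8g-\bar x\rangle-\langle g,y_j-\bar x\rangle+(\zeta+6\chi_j)\|g\|.$$
This also holds when $\chi_j=1$, because then $a_j=0$ and $\|y_j-\bar x\|\le6$. Averaging over the steps and using (3.10) yields
$$\tfrac32\|g\|^2\le\frac2{k^2}+\frac{10}k\|g\|,$$
and hence $\|g\|\le7/k$.

We now undo the normalization. The procedure $\mathcal P_m(c,R,k)$ makes at most $1400mk$ probes. It returns either a half-space $Q\supset F$ with $\operatorname{dist}(c,Q)>R$, or a point $\bar x$ with
$$\|\bar x-c\|\le3R,\qquad\max_{j\le m}\|\bar x-S_j\bar x\|\le56R/k.\tag{3.11}$$

*Step 5. Termination and the number of evaluations.*

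Initially $F\subset W(c)=H$. Suppose that $F\subset W(c)$ and that $Q$ is returned. Then $c^+=P_{Q\cap W(c)}u$ is well defined, $F\subset W(c^+)$ and $\|c^+-u\|\le D$. Since $c^+\in W(c)\cap Q$,
$$\|c^+-u\|^2\ge\|c-u\|^2+\|c^+-c\|^2\ge\|c-u\|^2+R^2.$$
Let $\Delta_n^2$ be the sum of the squared radii of the runs in stage $n$ that return a half-space. Then $\sum_n\Delta_n^2\le D^2$. All radii in stage $n$ are at least $\varepsilon_n/224$, so the stage ends.

Put $b=224\Delta_n/\varepsilon_n$. The values of $k$ in these runs satisfy $\sum k^2=b^2$. Those smaller than $2/\zeta$ are distinct powers of two, so their sum is at most $2b$. Those equal to $2/\zeta$ have sum at most $\zeta b^2/2$. Every run but the first follows one of these runs, with a value of $k$ at most twice as large. The sum of $k$ over the whole stage is therefore at most $1+4b+\zeta b^2$. Since $m\zeta=\sqrt{m\ell}$, (3.2) follows.

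*Step 6. Residuals and strong convergence.*

By (3.11), the point $\bar x$ that ends stage $n$ satisfies $\|\bar x-S_j\bar x\|\le\varepsilon_n/4$ for $j\le m_n+2$. Since $S_1\bar x\in K$, we have $\|x_n-\bar x\|\le\varepsilon_n/4$. Hence
$$\|x_n-S_jx_n\|\le3\varepsilon_n/4\qquad(j\le m_n+2).\tag{3.12}$$
Together with (2.3), this proves assertion 2.

Let $c_n$ and $R_n$ be the center and the radius of the last run of stage $n$. Then $R_n\le\max\{\varepsilon_n/224,2\Delta_n\}\to0$. Also $\|x_n-c_n\|\le3R_n+\varepsilon_n/4$ and $\|c_n-u\|\le D$. Therefore
$$\limsup_{n\to\infty}\|x_n-u\|\le D.\tag{3.13}$$
By (C1), (C2), (3.12) and Lemma 2.2, every weak cluster point of $\{x_n\}$ belongs to $F$. By (3.13), it equals $P_Fu$. Thus $x_n-u\rightharpoonup P_Fu-u$, and (3.13) makes the convergence strong. Finally, $J_Gx_n\to P_Fu$ by (3.12). ∎

We turn to the sharpness of (3.2). Take $K=H=\ell^2$, $G=0$, $B=0$ and $u=0$. A *deterministic method* repeatedly chooses a query $(i,x)$, as an arbitrary function of the earlier answers, and receives $T_ix$. It then outputs a point.

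Let $N(m,\rho)$ be the least number of queries with which some such method achieves (1.3) for all nonexpansive $T_1,\dots,T_m:H\to H$ having a common fixed point of norm at most $\rho\varepsilon$. The method may know $m$, $\rho$ and $\varepsilon$. By scaling, $N(m,\rho)$ does not depend on $\varepsilon$.

**Theorem 3.2.** *There is an absolute constant $c_0>0$ such that, for $m\ge2$ and $\rho\ge3$,*
$$N(m,\rho)\ge c_0\Big(\rho^2+m\rho+\frac{\sqrt m\,\rho^2}{\log^4\rho}\Big).$$

*Proof.* Let $\varepsilon=1$. It suffices to prove a bound for each of the three terms separately. In each case we construct nonexpansive self-mappings $V_1,\dots,V_m$ of a finite-dimensional box $Y=[0,U]^{\mathcal I}$, with a common fixed point of norm at most $\rho$. Mappings not described are the identity. We also construct a linear isometry $E:\mathbb R^{\mathcal I}\to\ell^2$, and put $T_i=EV_iP_YE^*$. These mappings are admissible, and
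$$\|x-T_ix\|\ge\|E^*x-V_i\xi\|\ge\|\xi-V_i\xi\|,\qquad\text{where }\xi=P_YE^*x.$$

The columns of $E$ are chosen while the method runs. To *release* a coordinate is to choose its column as a unit vector orthogonal to the earlier columns and to all points queried so far, including a pending query. The columns that remain at the end are chosen orthogonal to the output as well. Thus unreleased coordinates of $\xi$ are zero at every query and at the output. An answer is consistent with the final instance provided that $V_i\xi$ is supported on released coordinates and is unaffected by later choices. We may add idle queries, so that the method makes exactly the number considered below.

*(i) The term $\rho^2$.* Take $n=\lfloor\rho^2/9\rfloor$ coordinates and $U=3$, and let
$$V_1\xi=(3,\xi_2,\dots,\xi_n),\qquad V_2\xi=(\xi_n,\xi_1,\dots,\xi_{n-1}).$$
Both fix $(3,\dots,3)$. Release the $t$-th coordinate at the $t$-th query. After $n-1$ queries the output has $\xi_n=0$. Its two residuals are at least $3-\xi_1$ and $\xi_1$, so one exceeds $1$. Hence $N(m,\rho)\ge n$.

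*(ii) The term $m\rho$* (compare [13]). By (i) we may assume $m\ge4$. Put $q=\lfloor m/2\rfloor$, $L=\lfloor\rho/3\rfloor$ and $U=\rho/\sqrt L$, and take $L$ coordinates. Link $1$ replaces $\xi_1$ by $U$. For $2\le t\le L$, link $t$ replaces both $\xi_{t-1}$ and $\xi_t$ by their mean. Reserve $q$ mappings for the odd links and $q$ others for the even links. Each mapping applies all the links assigned to it. These act on disjoint coordinates, so the mapping is nonexpansive, and it fixes $(U,\dots,U)$.

Divide the queries into $L$ rounds of length $\lfloor q/2\rfloor$. After round $t$, assign link $t$ to every mapping of its class that was not queried in that round, and release $\xi_t$ if $t<L$. Before round $t$, link $t$ acts trivially on every query, so the answers are consistent.

Each link belongs to at least $q/2$ mappings, and the output has $\xi_L=0$. With $\xi_0:=U$,
$$\sum_i\|\xi-V_i\xi\|^2\ge\frac q4\sum_{t=1}^L(\xi_t-\xi_{t-1})^2\ge\frac{qU^2}{4L}.$$
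One of the $2q$ squared residuals is therefore at least $\rho^2/(8L^2)>1$. Hence $N(m,\rho)>L\lfloor q/2\rfloor$.

*(iii) The last term.* Let $d$ be the largest positive integer with
$$6400\,d^3\,2^d\sqrt m\le\rho^2.\tag{3.14}$$
If there is none, then $\sqrt m\rho^2\le12800m$ and (ii) suffices. Otherwise $d\le2\log_2\rho$. If $m<2(d+1)$, then (i) suffices. So we assume that $q:=\lfloor m/(d+1)\rfloor\ge2$, and put
$$L=2^d-1,\qquad\kappa=\tfrac14q^{-1/4},\qquad\beta=4\kappa^2,\qquad\Lambda=10d,\qquad U=\Lambda/\kappa.$$

We first define three self-mappings of $[0,U]^3$. Let $b_0=(\beta,0,-1)$, $b_1=(\kappa,-1,0)$ and
$$\Phi_\iota(x)=x-\langle b_\iota,x\rangle_+\,b_\iota\qquad(\iota=0,1).$$
These map the cube into itself, and they are nonexpansive because $\|b_\iota\|^2\le2$.

Take $x,y$ in the cube with $x_3=0$ and $y_3\ge U/2$. Put $t_0=\langle b_0,x\rangle=\beta x_1$ and $t_1=\langle b_1,y\rangle_+\le\kappa U$. We have $\langle b_0,y\rangle\le-U/4$ and $\langle b_1,x\rangle\le\kappa x_1$. Since $\langle b_0,b_1\rangle\ge0$, we also have $\|t_0b_0-t_1b_1\|^2\le2t_0^2+2t_1^2$. Therefore
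$$\|\Phi_0x-\Phi_1y\|^2-\|x-y\|^2\le2t_0\langle b_0,y\rangle+2t_1\langle b_1,x\rangle\le x_1U\big(2\kappa^2-\beta/2\big)=0.$$
By Lemma 2.3, followed by projection onto the cube, there is a nonexpansive self-mapping $\Phi$ of the cube such that
$$\Phi=\Phi_0\ \text{ on }\{x_3=0\},\qquad\Phi=\Phi_1\ \text{ on }\{x_3\ge U/2\}.\tag{3.15}$$

Next we describe the instance. Choose disjoint classes $\mathcal C_0,\dots,\mathcal C_d$ of $q$ indices each. For $1\le t\le L$, let $n_t=2^{l(t)}$ be the largest power of two dividing $t$, and put $t^-=t-n_t$. For each such $t$ we introduce two coordinates $\alpha_t$ and $\eta_{t-1}$. For each $i\in\mathcal C_{l(t)}$ we also introduce $n_t$ further coordinates, called the *line $(t,i)$*. We let $\alpha_0$ denote the constant $\Lambda$. Indices $i_t\in\mathcal C_{l(t)}$ and $j_t\in\mathcal C_d$ will be chosen later. The mappings are built from two kinds of blocks.

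- *Delay block $(t,i)$*, which belongs to $V_i$. Write the line $(t,i)$ as $(\omega_1,\dots,\omega_n)$, with $n=n_t$. The block acts by
$$(\eta_{t^-},\alpha_t,\omega_1,\dots,\omega_n)\mapsto(\eta',\alpha',\omega',\omega_1,\dots,\omega_{n-1}),$$
where $(\eta',\alpha',\omega')$ is the image of $(\eta_{t^-},\alpha_t,\omega_n)$ under $\Phi$ if $i=i_t$, and under $\Phi_0$ otherwise.
- *Forcing block $t$*, which belongs to $V_{j_t}$. This is the projection onto the part of the box where $\kappa\eta_{t-1}\ge\alpha_{t-1}$ and $\kappa\omega\ge\alpha_{t-1}$ for every coordinate $\omega$ of the line $(t,i_t)$.

The blocks of one mapping involve disjoint coordinates, and the mapping leaves all other coordinates unchanged. Hence every $V_i$ is nonexpansive.

Set all $\alpha_t=\Lambda$ and all $\eta_{t-1}=U$. Fill the lines $(t,i_t)$ with $U$ and the other lines with $\beta U$. This point is fixed by every block. Since $\sum_tn_t\le dL$ and $q\beta^2\le1$, its squared norm is at most
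$$U^2(2L+2dL)\le6400\,d^3L\sqrt q\le\rho^2.$$

We claim that $\alpha_L>0$ at every point of $Y$ whose residuals are all at most $1$. At such a point, forcing block $t$ moves each coordinate by at most $1$, so
$$\kappa\eta_{t-1}\ge\alpha_{t-1}-2,\qquad\kappa\omega\ge\alpha_{t-1}-2\ \text{ on the line }(t,i_t).\tag{3.16}$$
Let $\tau(t)\le d$ be the number of ones in the binary expansion of $t$. We show by induction that $\alpha_t\ge\Lambda-3\tau(t)$, the case $t=0$ being clear. For $t\ge1$, (3.16) and the induction hypothesis give $\kappa\omega\ge\Lambda-3d-2\ge\Lambda/2$ on the line $(t,i_t)$. By (3.15), delay block $(t,i_t)$ then moves $\alpha_t$ by $(\kappa\eta_{t^-}-\alpha_t)_+$. Thus
$$\alpha_t\ge\kappa\eta_{t^-}-1\ge\alpha_{t^-}-3\ge\Lambda-3\tau(t).$$
In particular $\alpha_L\ge7d$, as claimed.

It remains to answer the queries. Divide them into $L$ rounds of length $q-1$, and release $\eta_0$ at the start. Until the end of round $t$, treat all delay blocks $(t,i)$ as if they used $\Phi_0$, and omit forcing block $t$. During rounds $t^-+1,\dots,t$, each query to $i\in\mathcal C_{l(t)}$ releases the next coordinate of the line $(t,i)$, if one remains.

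These $n_t$ rounds contain fewer than $qn_t$ queries. After round $t$ we can therefore choose $i_t\in\mathcal C_{l(t)}$ that was queried fewer than $n_t$ times in them. We also choose $j_t\in\mathcal C_d$ that was not queried in round $t$. If $t<L$, we then release $\alpha_t$, $\eta_t$ and the rest of the lines $(t,i)$.

We check that the answers are consistent. Up to the end of round $t^-$, all inputs and outputs of the delay blocks $(t,i)$ are zero. In the following $n_t$ rounds, $\Phi_0$ leaves $\alpha_t=0$, and a query extends the support of a line by at most the newly released coordinate. The last coordinate of the line $(t,i_t)$ is zero throughout these rounds, so $\Phi$ and $\Phi_0$ give the same answers by (3.15). Forcing block $t$ acts trivially before round $t$, because $\alpha_{t-1}=0$ then, and it is not queried in round $t$. After round $t<L$, these blocks are fully determined and all their coordinates are released.

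The output has $\alpha_L=0$, so one of its residuals exceeds $1$. Hence
$$N(m,\rho)>L(q-1)\ge\frac{2^dm}{8(d+1)}.$$
By the maximality of $d$ in (3.14), the right side is at least an absolute constant times $\sqrt m\rho^2/(d+1)^4$. Since $d\le2\log_2\rho$, the proof is finished. ∎

We record two consequences.

**Corollary 3.3.** *There are absolute constants $c_0,C>0$ such that, for $m\ge2$ and $\rho\ge3$,*
$$c_0\Big(\rho^2+m\rho+\frac{\sqrt m\,\rho^2}{\log^4\rho}\Big)\le N(m,\rho)\le C\big(m\rho+\sqrt{m\log m}\,\rho^2\big).$$
*In particular, $N(m,\rho)$ has exact order $\rho^2$ for fixed $m\ge2$, and exact order $m\rho$ for $3\le\rho\le\sqrt{m/\log m}$.*

*Proof.* The lower bound is Theorem 3.2. For the upper bound, run the first stage of Theorem 3.1 with $m_1=m$, $\varepsilon_1=\varepsilon$ and $T_i=I$ for $i>m$. ∎

**Corollary 3.4.** *Let $F=\bigcap_{i\ge1}F_i\ne\emptyset$, where each $F_i$ is one of the following:*

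- *the fixed point set of a nonexpansive mapping $T_i:K\to H$;*
- *a set $\mathrm{EP}(G_i)$, with $G_i$ satisfying (A1)–(A4);*
- *a set $\mathrm{VI}(K,B_i)$, with $B_i$ monotone and $\mu_i$-Lipschitzian.*

*Take $S_1=S_2=P_K$, and let $S_{i+2}$ be $T_iP_K$, $J_{G_i}$ or $J_{B_i}$ accordingly, the last with a step $s_i>0$ such that $s_i\mu_i\le1/17$. Under (C1) and (C2), the scheme of Theorem 3.1 converges strongly to $P_Fu$. The residuals of the first $m_n$ problems at $x_n$ are at most $\varepsilon_n$, and (3.2) holds.*

*Proof.* The proof of Theorem 3.1 uses only (2.3) and the following facts: the $S_j$ are nonexpansive, their common fixed point set is $F$, $S_1$ maps into $K$, and a probe costs at most four evaluations. All of these hold here. ∎

**Remark 3.5.** An admissible choice of parameters is
$$\varepsilon_n=2^{-n},\qquad m_n=\lceil4^n/n\rceil.$$
For fixed $D$, the first $n$ stages then use $O(8^n)$ evaluations in total. The bound $O(m\rho^2)$ gives $O(16^n/n)$ for the same accuracy on the same mappings. The optimality statements concern the general monotone class. They do not apply to the subclass of strongly monotone $B$, where $P_K(I-sB)$ is a contraction for small $s$.
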